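# How Many Bits Must a Federated Client Download? Loss-Aware Decoding and Its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning can run on one uplink bit per parameter, but every new client must first download the model. We determine how far this download can be compressed in linear regression with Gaussian features. Suppose the model has $d$ parameters and norm at most $D$, the noise level is $\sigma$, and each client holds $n\le d$ samples. Then matching the centralized error up to a constant factor takes
$$\Big(1-\frac nd\Big)\log_2\frac D\sigma$$
bits per parameter, up to an additive $O(\log\log(4D/\sigma))$. This rate is attained in expected polynomial time by **Federated Loss-Aware Decoding (FedLAD)**, whose clients recover the model by searching their own loss and reply with a binary update. The lower bound holds for all interactive protocols, with unlimited memory and computation. For one-round protocols and $n$ above a constant, it persists even with a 32-bit uplink.

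## 1 Introduction

In federated learning (FL), a server trains a model by exchanging messages with clients that keep their data (McMahan et al., 2017). The uplink can be compressed to the signs of an update and a step size (Bernstein et al., 2018). After a random rotation, this costs only a constant factor in variance (Vargaftik et al., 2021).

Li et al. (2024) argue that compression should take the local loss into account, and their method FedBAT learns binary updates during local training. They also observe that binarizing weights is far more harmful than binarizing updates. FedBAT sends the model at full precision, and they leave its compression as future work.

The downlink is harder for a structural reason. A returning client can be sent a small correction to the model it already holds. In cross-device FL most clients are new, and the model does not shrink as training converges (Dorfman et al., 2023). This raises two questions. How many bits does a new client need? Does awareness of the local loss provably reduce that number? The standard lower bounds for distributed estimation answer neither, because they charge only for what clients send.

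We answer both for Gaussian linear regression with $N$ clients. Our contributions are as follows.

- We construct FedLAD, which has error $O(s^2d/(nN))$ for any $s\in[\sigma,D]$. It uses $(d-n)\log_2(D/s)+O(d)$ downlink bits and one binary update per client. A reconstruction that ignores the local loss needs $d\log_2(D/s)$ bits for precision $s$.
- We prove a matching lower bound. If $n\le d/2$ and each client exchanges $B\ge Cd$ bits, the minimax error for large $N$ is
$$\frac d{nN}\left(\sigma^2+D^2\,4^{-B/(d-n)}\right),$$
up to a factor $O(1+B/d)$. For a constant number of bits per parameter, this is sharp up to constants.
- We show that in one-round protocols these bits must be spent on the downlink, even when the uplink carries many bits per parameter.

## 2 Preliminaries

Client $t\in[N]$ holds
$$X_t\in\mathbb R^{n\times d},\qquad y_t=X_tw^*+\sigma\xi_t,\tag{1}$$
where all entries of $X_t$ and $\xi_t$ are independent standard Gaussians. We assume $1\le n\le d$, $\|w^*\|\le D$ and $0\le\sigma\le D$, and we write
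$$k=d-n.$$
The local loss is $F_t(w)=\|y_t-X_tw\|^2/(2n)$.

In a *protocol*, the server holds a binary conversation with each client and then outputs $\hat w$. All parties share randomness. The server may interleave the conversations and adapt to everything it has heard. A client sees only its index, its data, the shared randomness and its own conversation. Who speaks next in a conversation, and when it ends, is determined by that conversation and the shared randomness.

A protocol has *budget* $B$ if each conversation has at most $B$ bits, counting both directions. It is *one-round* if each conversation is a download of at most $B_\downarrow$ bits followed by an upload of at most $B_\uparrow$ bits. Its *risk* is $\sup_{\|w^*\|\le D}\mathbb E\|\hat w-w^*\|^2$. Let $R(B)$ be the infimum of the risk over protocols with budget $B$. With pooled data and large $N$, the optimal risk is of order $\sigma^2d/(nN)$.

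Throughout, $\log$ has base 2.

## 3 Methodology

### 3.1 Motivations and Objectives

Once the server's model $w$ is close to $w^*$, it has small loss on every client. A new client therefore already knows that $w$ lies near the $k$-dimensional affine space on which its own loss vanishes. Only the position along that space is missing.

The server does not know the space, but it can send a hash of the quantized model, as in Slepian–Wolf and Wyner–Ziv coding. The client then has to solve
$$\text{find a grid point with small local loss and the received hash.}\tag{2}$$
We arrange the hashes so that (2) can be solved one coordinate at a time.

### 3.2 Loss-Aware Decoding

Fix a scale $s>0$ with $\sigma\le s\le D$, and let $\Delta=s/\sqrt d$. For each client, the shared randomness supplies a Haar orthogonal matrix $U$ and a uniform dither $\zeta\in[0,1)^d$. Define
$$z=\lfloor Uw/\Delta+\zeta\rfloor,\qquad Q(z')=\Delta U^\top\big(z'-\zeta+\tfrac12\mathbf 1\big).\tag{3}$$

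A *$b$-bit hash* is a map $z'\mapsto\lfloor 2^b\,\mathrm{frac}(a_0+\langle a,z'\rangle)\rfloor$ with independent uniform coefficients in $[0,1)$. Two distinct integer vectors collide with probability $2^{-b}$. For independent standard Gaussians $G,G'$, put
$$C_1=\ln\mathbb E\,e^{1+8|G|+3|G'|},\qquad b_j=\Big\lceil\log\big(5e^{C_1}\sqrt{d/j}\big)\Big\rceil .$$
Using independent hashes, the server sends:

1. the last $k$ coordinates of $z$;
2. a $b_j$-bit hash $H_j(z_1,\dots,z_j)$ for each $j\le n$;
3. a $\lceil34\log d\rceil$-bit hash $H_*(z_1,\dots,z_n)$.

The client adds Gaussian noise to its labels so that $\tilde y=Xw^*+s\tilde\xi$ with $\tilde\xi$ standard. It factors the first $n$ columns of $XU^\top$ as $OL$, where $O$ is orthogonal and $L$ is lower triangular with positive diagonal. It aborts if $\min_jL_{jj}<d^{-11}$.

For an integer vector $z'$ with the received last $k$ coordinates, let
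$$r(z')=O^\top\big(\tilde y-XQ(z')\big)/s.$$
The entry $r_j$ depends only on $z'_1,\dots,z'_j$. The client grows prefixes one coordinate at a time. A prefix of length $j$ *survives* if it matches $H_1,\dots,H_j$ and
$$\sum_{l=i}^{i'}|r_l(z')|\le C_1(i'-i+1)+12\ln d\qquad\text{for all }i\le i'\le j.\tag{4}$$
The decoder returns $z'$ if it is the only survivor of length $n$ that matches $H_*$.

### 3.3 Federated Training with Loss-Aware Decoding

The client computes $\tilde g=X^\top(\tilde y-XQ(z'))/n$. It sets $\tilde g=0$ if the decoder returned nothing or if this vector has norm above $sd^2$.

It then binarizes $\tilde g$ as in DRIVE (Vargaftik et al., 2021). With a fresh shared Haar matrix $V$, it uploads $\mathrm{sign}(V\tilde g)$ and an unbiased rounding $\varrho$ of $\|\tilde g\|$ to an adjacent multiple of $s$. The server forms
$$\hat g=(\varrho/c_d)\,V^\top\mathrm{sign}(V\tilde g),\tag{5}$$
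where $c_d\ge\sqrt{2d/\pi}$ is the mean $\ell_1$-norm of a uniform unit vector.

A *run* from $w_0$ at scale $s$ uses a new client for each step
$$w_{j+1}=\mathrm{Proj}\Big(w_j+\frac2{j+2}\,\hat g_j\Big).\tag{6}$$
The projection is onto $\{w:\|w-w_0\|\le s,\ \|w\|\le D\}$.

**Algorithm 1 (FedLAD with target scale $s$).** Let $S=\lceil\log(D/s)\rceil$ and $J=\lceil Cd/n\rceil$ for a large constant $C$. Start from $w=0$.

1. For $l=0,\dots,S-1$, make $M=\lfloor N/(2SJ)\rfloor$ independent runs of $J$ steps from $w$ at scale $s_l=2^{-l}D$. Replace $w$ by an output that is within $s_l/3$ of more than half of the outputs, if there is one.
2. Make one run from $w$ at scale $s$ with all remaining clients, and return its output.

## 4 Convergence Analysis and Lower Bounds

**Notations.** The letters $c,C,d_0$ denote positive absolute constants, and $c_K,C_K$ depend only on $K$. For $\sigma>0$, let $\lambda=\log(D/\sigma)$. The proofs are in the appendices.

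**Theorem 1.** *Let $d\ge d_0$, $s>0$, $\sigma\le s\le D$ and $N\ge C(d/n)(1+\log(D/s))^2$. Then FedLAD is a one-round protocol with*
$$\text{risk}\le C\frac{s^2d}{nN},\qquad B_\downarrow\le k\log\frac Ds+Cd,\qquad B_\uparrow\le d+2\log d+2 .$$
*The expected number of real arithmetic operations per client is polynomial in $d$ and $\log(D/s)$.*

**Theorem 2.** *Let $k\ge16$ and $B\le k^2$. For every $N$ and every $\sigma\ge0$,*
$$R(B)\ge c\min\left\{D^2,\ \frac d{nN}\Big(\sigma^2+\frac kd\cdot\frac{D^2\,4^{-B/k}}{1+B/k}\Big)\right\}.$$

**Corollary 1.** *Let $d\ge d_0$ and $k\ge16$.*

*(a) If $n\le d/2$, $Cd\le B\le k^2$ and $N$ is large, then $R(B)$ is within a factor $C(1+B/d)$ of $\frac d{nN}(\sigma^2+D^24^{-B/k})$.*

*(b) Let $\sigma>0$ and $\lambda\le k$, and let $K$ be a large enough constant. The least budget $B^*$ for which $R(B^*)\le K\sigma^2d/(nN)$ holds for all large $N$ satisfies*
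$$k\lambda-\tfrac k2\log(1+\lambda)-C_Kd\ \le\ B^*\ \le\ k\lambda+Cd .$$

**Remark 1.** These results quantify the gain from awareness of the loss. Suppose the model is reconstructed from a $B$-bit message alone. For $w^*$ uniform in the ball, a volume count shows that its mean squared distance from $w^*$ is at least $cD^24^{-B/d}$. A local gradient at that point has variance at least $c(d/n)(\sigma^2+D^24^{-B/d})$. Loss-aware decoding replaces $d$ by $d-n$ in the exponent, and no protocol has a better exponent. At $n=d/2$ this halves the leading term of the download. At $n=d$, a constant number of bits per parameter suffices for any precision.

**Remark 2.** For $\sigma=0$, the data of $\lceil d/n\rceil$ clients determine $w^*$ exactly. Under any budget covered by Theorem 2, the risk still cannot decay faster than $1/N$. The same lower bound holds whenever labels are drawn from $Xw^*$ through a known channel, as in logistic regression, since clients could simulate such labels from noiseless ones.

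With a binary uplink, Corollary 1(b) is a lower bound on the downlink. The next theorem shows that a much richer uplink changes little.

**Theorem 3.** *Let $K\ge1$, $\sigma>0$ and $b=2+B_\uparrow/k$. Assume $n\ge C_Kb$, $k\ge C_Kb(1+\lambda)$ and $N\ge C_Kd/n$. Every one-round protocol with risk at most $K\sigma^2d/(nN)$ has*
$$B_\downarrow\ge k\lambda-\tfrac k2\log\big(b^5(1+\lambda)\big)-C_Kd .$$

**Remark 3.** The uplink rate enters only through its logarithm. Some restriction on $b/n$ is necessary, because a client that uploads its whole dataset needs no download.

## 5 Related Work

### 5.1 Downlink Compression

Compressing the iterates of gradient descent gives convergence to a neighborhood of the optimum (Khaled & Richtárik, 2019). Bidirectional methods avoid this by keeping state on the clients (Philippenko & Dieuleveut, 2021; Gruntkowska et al., 2023). DoCoFL (Dorfman et al., 2023) addresses new clients by letting them fetch an older model in advance.

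Coding with side information at the decoder is due to Slepian & Wolf (1973) and Wyner & Ziv (1976). Its uses in distributed learning rely on a nearby vector held by the receiver (Lu & De Sa, 2020; Davies et al., 2021). For example, Qin et al. (2026) decode the broadcast against locally updated weights. Our client has no such vector, only an underdetermined loss. Its search combines lattice enumeration (Fincke & Pohst, 1985) with sequential decoding (Fano, 1963). The selection step in Algorithm 1 is the median trick of Nemirovski & Yudin (1983).

### 5.2 Communication Lower Bounds

Zhang et al. (2013), Braverman et al. (2016) and Barnes et al. (2020) bound the bits sent by clients, with any broadcast provided free. We follow Barnes et al. in combining Fisher information with the van Trees inequality (Gill & Levit, 1995). Vempala et al. (2020) count both directions, for worst-case inputs. Sharan et al. (2019) and OpenAI (2026) prove precision-dependent bounds for regression with bounded memory, whereas our server's memory is unlimited.

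Lemma 6 below says that a Gaussian inner product keeps a smooth law after a short conversation. It can be viewed as a local counterpart of the anti-concentration behind the Gap-Hamming lower bound (Chakrabarti & Regev, 2012). Its proof uses Beckner's (1975) inequality and a local form of Glaeser's (1963). Lemma 7 adapts the density-restoring partitions of Göös et al. (2017) to real subspaces.

## 6 Conclusion

A new client needs about $(d-n)\log(D/\sigma)$ downlink bits, and one uplink bit per parameter. Each local sample replaces one real number of the download, provided the model is decoded against the local loss.

The analysis is limited to isotropic Gaussian features, and the budget covers a client's entire participation. The factor $1+B/k$ in Theorem 2 remains, and Theorem 3 is proved only for one-round protocols. We have not optimized the constants or the degree of the decoder's running time, and we report no experiments.

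## A Proof of Theorem 1

### A.1 Additional Notation

Consider one client and a server model $w$ with $\|w\|\le D$. Let $\delta=w^*-w$ and $X'=XU^\top$. The rounding error $e=U(Q(z)-w)$ is uniform on $(-\Delta/2,\Delta/2]^d$, so $\|e\|\le s/2$. The variables $U,e,X',\tilde\xi$ are independent.

Let $g=X^\top(\tilde y-XQ(z))/n$ be the vector obtained from correct decoding. If $\|\delta\|\le2s$, standard Gaussian moment bounds give
$$\mathbb Eg=\delta,\qquad \mathbb E\|g\|^2\le Cs^2d/n,\qquad \mathbb E\|g\|^8\le Cs^8d^4.\tag{7}$$

### A.2 Key Lemmas

**Lemma 1 (Decoding).** *The download has at most $k\log(D/s)+Cd$ bits, and decoding takes expected polynomial time. If $\|\delta\|\le2s$, then $\mathbb P(\tilde g\ne g)\le5d^{-10}$.*

**Lemma 2 (One step).** *If $\|\delta\|\le2s$, then $\langle\mathbb E\hat g,\delta\rangle\ge\|\delta\|^2/2$ and $\mathbb E\|\hat g\|^2\le Cs^2d/n$.*

### A.3 Completing the Proof of Theorem 1

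All iterates have norm at most $D$ and all scales lie in $[s,D]$. Lemma 1 therefore gives the bounds on the download and the running time. The upload consists of $d$ signs and one of $d^2+1$ values of $\varrho$.

Consider a run at scale $s$ with $\|w_0-w^*\|\le s$. The projection set contains $w^*$ and has diameter at most $2s$. With $\eta_j=2/(j+2)$, Lemma 2 gives
$$\mathbb E\|w_{j+1}-w^*\|^2\le(1-\eta_j)\,\mathbb E\|w_j-w^*\|^2+C\eta_j^2s^2d/n .$$
By induction,
$$\mathbb E\|w_j-w^*\|^2\le \frac{4Cs^2d}{n(j+2)}.\tag{8}$$

Suppose stage $l$ starts within $s_l$ of $w^*$. By (8) and the choice of $J$, each of its runs ends within $s_l/6$ of $w^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half do so, except with probability $e^{-M/8}$. In that case the selected output exists and is within $s_l/2$ of $w^*$.

The final run has at least $N/2$ steps, so the risk is at most
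$$Cs^2d/(nN)+4D^2Se^{-M/8}.$$
The second term is absent if $S=0$. Otherwise the assumption on $N$ gives $M\ge CS$. Since $D^2\le4^Ss^2$, this term is at most $Cs^2/(MS)\le Cs^2d/(nN)$. ∎

### A.4 Deferred Proofs of Key Lemmas

**Proof of Lemma 1.** *Length.* The last $k$ coordinates of $z$ have $\ell_1$-norm at most $2dD/s$. Let $b_0=\lceil\log(D/s)\rceil$. For each such coordinate, send its sign, the $b_0$ low bits of $|z_j|$, and $\lfloor|z_j|/2^{b_0}\rfloor$ in unary. This takes at most $k(b_0+2)+2d$ bits. The hashes take $\frac12\log(d^n/n!)+O(d)=O(d)$ bits.

*False survivors.* By the Bartlett decomposition, the entries of $L$ are independent, with $L_{jj}\sim\chi_j$ and standard Gaussians below the diagonal. The client thus aborts with probability at most $d^{-10}$.

Consider prefixes of length $j$ that first differ from $z$ at position $i$. The residual $r_l$ is affine in $z'_l$ with slope $-L_{ll}/\sqrt d$. Also $\sum_{u\in\mathbb Z}e^{-|x+au|}\le1+2/a$ for all $x$ and $a>0$. Sum $\exp(-\sum_{l=i}^j|r_l|)$ over $z'_j,z'_{j-1},\dots,z'_i$ in this order. It follows that at most
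$$d^{12}\prod_{l=i}^je^{C_1}\big(1+2\sqrt d/L_{ll}\big)$$
of these prefixes satisfy (4). Each matches $H_i,\dots,H_j$ with probability $\prod_{l=i}^j2^{-b_l}$.

For $l\ge2$ we have $\mathbb E[1/L_{ll}]\le2/\sqrt l$, so the combined factor for $l$ has mean at most 1. For $l=1$ it is at most $d^{11}$ unless the client aborts. Summing over $i$, the expected number of false survivors of each length is at most $d^{24}$.

By (4), each survivor has only polynomially many extensions to test, which bounds the running time. A false survivor matches $H_*$ with probability at most $d^{24}d^{-34}=d^{-10}$.

*The true vector.* Put $u=U\delta-e$, so that $\|u\|\le5s/2$. Then $s\,r_j(z)=L_{jj}u_j+N_j$. Given $u$, the $N_j$ are independent centered Gaussians of variance at most $\|u\|^2+s^2\le9s^2$.

Write $U\delta=\|\delta\|G/\|G\|$ with $G$ standard Gaussian. Except with probability $2de^{-cd}$, we have $\|G\|\ge\sqrt d/2$ and $\max_jL_{jj}\le2\sqrt d$. On this event
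$$|r_j(z)|\le1+8|G_j|+3|G'_j|,$$
where $G'$ is an independent standard Gaussian vector. By the Chernoff bound and the definition of $C_1$, the right-hand sides violate a given inequality in (4) with probability at most $d^{-12}$. There are at most $d^2$ such inequalities.

Finally, (7) gives $\mathbb P(\|g\|>sd^2)\le Cd^{-12}$. For $d\ge d_0$, all these probabilities sum to at most $5d^{-10}$. ∎

**Proof of Lemma 2.** Rotation invariance gives $\mathbb E[\hat g\mid\tilde g]=\tilde g$. Moreover $\mathbb E[\|\hat g\|^2\mid\tilde g]\le\frac\pi2(\|\tilde g\|^2+s^2)$. Lemma 1, (7) and $\|\tilde g\|\le sd^2$ yield
$$\mathbb E\|\tilde g-g\|^2\le s^2/(4d)\tag{9}$$
for $d\ge d_0$. This proves the second claim.

For the first claim, start with $w^*=w$. The joint law of the hashes of the vectors $z+u$, for integer $u$, does not depend on $z$. The vector $U\tilde g$ is a function of these hashes and of $X',e,\tilde\xi$, so it is independent of $U$. Hence $\mathbb E\tilde g=0=\mathbb Eg$.

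Now fix a unit vector $u$, and let $\phi(x)=\mathbb E\langle\tilde g-g,u\rangle$ when $w^*=w+xu$. Both $g$ and $\tilde g$ depend on $w^*$ only through $\tilde y$. Differentiating its Gaussian density gives
$$\phi'(x)=\mathbb E\big[\langle\tilde g-g,u\rangle\,\langle Xu,\tilde\xi\rangle/s\big].$$
By Cauchy–Schwarz and (9), $|\phi'(x)|\le\frac12\sqrt{n/d}\le\frac12$ for $0\le x\le2s$. Since $\phi(0)=0$ and $\mathbb Eg=\delta$, taking $u=\delta/\|\delta\|$ proves the claim. ∎

## B Proof of Theorem 2

### B.1 Additional Notation

By scaling, assume $D=3\sqrt d$. We take $\sigma>0$ until the end of Section B.3. Write $\gamma$ for the standard Gaussian density, $\hat p(\tau)=\int p(t)e^{-i\langle\tau,t\rangle}dt$, and $0/0=0$.

An *$m$-row system* is a finite family of measurable functions
$$a_\pi:\mathbb R^k\to[0,1],\qquad f_\pi:\mathbb R^{m\times k}\times\mathbb R^m\to[0,1],\qquad\sum_\pi a_\pi(v)f_\pi(G,y)\equiv1 .$$
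For independent standard Gaussian $v,G,\xi$, define
$$p_\pi(t,v)=\mathbb E_{G,\xi}\,f_\pi(G,t+Gv+\sigma\xi),\qquad \mathcal J=\mathbb E_v\sum_\pi a_\pi(v)\frac{\|\nabla_tp_\pi(0,v)\|^2}{p_\pi(0,v)} .$$
Since $\nabla_tp_\pi=\mathbb E[f_\pi\xi]/\sigma$, Cauchy–Schwarz gives $\mathcal J\le m/\sigma^2$. It also shows that splitting each $f_\pi$ into countably many nonnegative pieces cannot decrease $\mathcal J$.

The system is *one-round* if $\pi=(\iota,\mu)$, where $\iota$ takes at most $2^{B_\downarrow}$ values and $\mu$ at most $2^{B_\uparrow}$, and if $a_\pi=a_\iota$, $\sum_\iota a_\iota=1$ and $\sum_\mu f_{\iota,\mu}=1$.

Fix an even function $\kappa$ whose transform $\hat\kappa:\mathbb R\to[0,1]$ is a compactly supported cutoff of Gevrey class 2, equal to 1 on $[-1,1]$. Then $|\kappa(x)|+|\kappa'(x)|+|\kappa''(x)|\le Ce^{-c_0\sqrt{|x|}}$ for some $c_0>0$. Let $\omega$ be the probability density proportional to $e^{-c_0\sqrt{|x|}}$. Finally, put
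$$\Phi_B(\tau)=\big(1+4^{-B/k}\tau^2/4\big)^{-k/4}.$$

### B.2 Key Lemmas

**Lemma 3 (Reduction to dimension $d-n$).** *Let $1\le m\le n$. Suppose every $m$-row system with at most $2^B$ indices has $\mathcal J\le mI$. Then every protocol with budget $B$ has Bayes risk at least $c\min\{d,\ d/(nNI)\}$ under a fixed prior density on the ball of radius $D$. For one-round protocols, the hypothesis is needed only for one-round systems.*

**Lemma 4 (Fourier decay).** *Let $a,f:\mathbb R^k\to[0,1]$ have Gaussian means $\bar a,\bar f$. For $q\ge2$ and $\tau\ne0$,*
$$\mathbb E_v\,a(v)\big|\mathbb E_xf(x)e^{i\tau\langle x,v\rangle}\big|\le\Big(\frac e{q\tau^2}\Big)^{k/(2q)}(\bar a\bar f)^{1-1/q}.\tag{10}$$
*Moreover, $\inf_{q\ge2}2^{B/q}\big(e/(q\tau^2)\big)^{k/(2q)}\le\Phi_B(\tau)$.*

**Lemma 5 (From decay to information).** *Let $p:\mathbb R\to[0,\infty)$ be continuous and integrable, with $\int\tau^2|\hat p|<\infty$. For every $h>0$,*
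$$\frac{p'(0)^2}{p(0)}+|p''(0)|\le\frac C{h^2}\Big(p(0)+\int p(hx)\,\omega(x)\,dx\Big)+C\int_{|\tau|\ge1/h}\tau^2|\hat p(\tau)|\,d\tau .$$

**Lemma 6 (One row).** *If $k\ge16$ and $B\le k^2$, every 1-row system with at most $2^B$ indices has*
$$\mathcal J\le C(1+B/k)\,4^{B/k}/k .$$

### B.3 Completing the Proof of Theorem 2

For $\sigma>0$, apply Lemma 3 with $m=1$ and
$$I=\min\big\{\sigma^{-2},\ C(1+B/k)4^{B/k}/k\big\}.$$
Since $k=(k/d)D^2/9$, this gives the stated bound.

For $\sigma=0$, fix a protocol and its shared randomness, and project its output onto the ball. Each client's behavior is described by finitely many measurable indicator functions of $(X,y)$. Under the prior, $(X,Xw^*)$ has a density. By continuity of translation in $L^1_{\rm loc}$, each indicator takes the same value at $(X,Xw^*+\sigma\xi)$ and at $(X,Xw^*)$ with probability tending to 1 as $\sigma\to0$. The Bayes risk is therefore continuous at $\sigma=0$, and the bound passes to the limit. ∎

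**Proof of Corollary 1.** For (a), combine Theorem 2 with Theorem 1 at $s=\max\{\sigma,D2^{-(B-Cd)/k}\}$, using $d/k\le2$.

The upper bound in (b) is Theorem 1 at $s=\sigma$. For the lower bound we may assume $B^*\le k\lambda\le k^2$. Theorem 2 then gives $4^{B^*/k}\ge c_K(k/d)4^\lambda/(1+\lambda)$. Take logarithms and use $k\log(d/k)\le d$. ∎

### B.4 Deferred Proofs of Key Lemmas

**Proof of Lemma 3.** Treat all randomness of the protocol as shared, and fix it. In this proof $w$ denotes the true parameter.

*Factorization.* Each client has at most $2^B$ possible conversations $\pi$. Conversation $\pi$ occurs exactly when $A_\pi f_\pi(X,y)=1$. Here the indicator $f_\pi$ checks the client's bits. The indicator $A_\pi$ checks the server's bits and depends only on the other clients' data. Put $a_\pi(w)=\mathbb E_wA_\pi$ and $P_\pi(w)=\mathbb E_wf_\pi$. Then
$$\sum_\pi a_\pi(w)f_\pi(X,y)=1\qquad\text{for all }w,X,y.\tag{11}$$

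A full transcript that is consistent with the server has probability $\prod_tP_{t,\pi_t}(w)$. These probabilities still sum to 1 if each client is given its own parameter. Differentiating that identity in the parameters of one or two clients shows that the scores $\nabla\ln P_{t,\pi_t}$ are centered and uncorrelated. The trace of the Fisher information is therefore the sum over clients of
$$\sum_\pi a_\pi(w)\,\|\nabla P_\pi(w)\|^2/P_\pi(w).\tag{12}$$

*Rotation.* We bound the mean of (12) for $w\sim\gamma$. Split $w=(w_1,w_2)$ and $X=(X_1,X_2)$ after the first $m$ coordinates. Choose an orthogonal $O$, depending only on $X_1$, such that
$$OX_1=\begin{pmatrix}T\\0\end{pmatrix},\qquad OX_2=\begin{pmatrix}G'\\Z\end{pmatrix},\qquad T\in\mathbb R^{m\times m}.$$
The matrices $G'$ and $Z$ are standard Gaussian and independent of $X_1$. Since $Z$ has size $(n-m)\times(d-m)$, its kernel has dimension $k$ almost surely. Decompose $w_2=v+v^\perp$ and $G'=G+G^\perp$ along this kernel and its complement. Then
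$$Oy=\big(Y+G^\perp v^\perp,\ Zv^\perp+\sigma\xi'\big),\qquad Y=Tw_1+Gv+\sigma\xi .$$

Let $\mathcal G=(X_1,Z,G^\perp,\xi')$, whose law does not depend on $w$. By Cauchy–Schwarz, conditioning $P_\pi$ on $\mathcal G$ can only increase the mean of $\|\nabla_{w_1}P_\pi\|^2/P_\pi$.

Now fix $\mathcal G$, $v^\perp$ and the value of $w_1$ at which we differentiate. Then $v$ and $G$ are independent standard Gaussians. The function $a_\pi$ depends only on $v$, and $f_\pi$ depends only on $(G,Y)$. By (11), they form an $m$-row system after shifting $Y$ by $Tw_1$. This system is one-round if the protocol is.

Since $\nabla_{w_1}=T^\top\nabla_t$, the first $m$ coordinates contribute at most $\mathbb E\|X_1\|_{\rm op}^2\,mI\le CnmI$ to the mean of (12). The same holds for any $m$ coordinates, so that mean is at most $CndI$.

*Van Trees.* Let $\psi:\mathbb R^d\to[0,1]$ be smooth, equal to 1 for $\|w\|\le2\sqrt d$ and to 0 for $\|w\|\ge3\sqrt d$, with $\|\nabla\psi\|\le2/\sqrt d$. Take the prior $\rho\propto\gamma\psi^2$. Then $\rho\le\frac43\gamma$ and $\int\|\nabla\rho\|^2/\rho\le Cd$.

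Let $\mathcal S$ be the gradient in $w$ of the joint log-density of $w$ and the transcript. Integration by parts gives $\mathbb E\langle\hat w-w,\mathcal S\rangle=d$. The bounds above give $\mathbb E\|\mathcal S\|^2\le Cd(1+nNI)$. By Cauchy–Schwarz, $\mathbb E\|\hat w-w\|^2\ge cd/(1+nNI)$. ∎

**Proof of Lemma 4.** Let $q'=q/(q-1)$. For the Fourier transform $\mathcal F$ on $\mathbb R^k$ with kernel $e^{-2\pi i\langle x,v\rangle}$, Beckner's inequality states that
$$\|\mathcal Fu\|_q\le\big(q'^{1/q'}/q^{1/q}\big)^{k/2}\|u\|_{q'} .$$
The constant is at most $(e/q)^{k/(2q)}$, because $q'^{\,q-1}\le e$. By Hölder's inequality and rescaling, the left side of (10) is at most
$$\|a\gamma\|_{q'}\,(2\pi/|\tau|)^{k/q}\,(e/q)^{k/(2q)}\,\|f\gamma\|_{q'} .$$
Since $f\gamma\le(2\pi)^{-k/2}$, we have $\|f\gamma\|_{q'}\le(2\pi)^{-k/(2q)}\bar f^{1-1/q}$. The same holds for $a$, and (10) follows.

For the second claim, put $x=2\cdot4^{-B/k}\tau^2/e^2$. If $x\le1$, the choice $q=2/x$ gives $e^{-kx/4}$. If $x\ge1$, the choice $q=2$ gives $(ex)^{-k/4}$. Both are at most $(1+x)^{-k/4}\le\Phi_B(\tau)$. ∎

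**Proof of Lemma 5.** Let $A=\sup_{|t|\le h}|p''(t)|$. Since $p\ge0$, Taylor's formula gives $|p'(0)|\le p(0)/t+tA/2$ for $0<t\le h$. If $p(0)>0$, take $t=(h^{-2}+A/p(0))^{-1/2}$ to obtain
$$p'(0)^2/p(0)\le\tfrac94\big(p(0)/h^2+A\big).$$

It remains to bound $A$. Let $\kappa_h=\kappa(\cdot/h)/h$. For $|t|\le h$,
$$|(p*\kappa_h)''(t)|\le h^{-2}\int p(hx)\,|\kappa''(t/h-x)|\,dx\le Ch^{-2}\int p(hx)\,\omega(x)\,dx .$$
By Fourier inversion, $|(p-p*\kappa_h)''|\le\int_{|\tau|\ge1/h}\tau^2|\hat p|$ everywhere. ∎

**Proof of Lemma 6.** If $\sigma\ge\sqrt k$, use $\mathcal J\le\sigma^{-2}$. Otherwise, put $\epsilon=2^{-B/k}$ and $\theta=1+B/k\le2k$, and write $x$ for the single row of $G$.

For $j\in\mathbb Z$ let $I_j=\sqrt k\,[j-\frac12,j+\frac12)$. Split $f_\pi$ into the pieces $f_\pi\mathbf 1\{y\in I_j\}$, with corresponding functions $p_{\pi,j}$. We apply Lemma 5 to $p_{\pi,j}(\cdot,v)$ with
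$$h_j^{-2}=C_2\theta(1+j^2)/(\epsilon^2k).$$
Here $C_2\ge64$ is so large that $\ln(1+C_2u/4)\ge16u$ on $[0,2]$.

*Local terms.* We have
$$\mathbb E_v\sum_\pi a_\pi(v)\,p_{\pi,j}(t,v)=\mathbb P\big(t+\langle x,v\rangle+\sigma\xi\in I_j\big).$$
Take $t=0$, or $t=h_ju$ with $u\sim\omega$. Since $h_j,\sigma\le\sqrt k$, the random variable on the right has fourth moment at most $Ck^2$. The probability is thus at most $C(1+|j|)^{-4}$. The local terms sum to at most
$$C\sum_jh_j^{-2}(1+|j|)^{-4}\le C\theta/(\epsilon^2k).$$

*Fourier terms.* Directly from the definition,
$$|\hat p_{\pi,j}(\tau,v)|\le\int_{I_j}\big|\mathbb E_xf_\pi(x,y)e^{i\tau\langle x,v\rangle}\big|\,dy .$$
For each $y$ we have $\sum_\pi\bar a_\pi\bar f_\pi(y)=1$, so $\sum_\pi(\bar a_\pi\bar f_\pi(y))^{1-1/q}\le2^{B/q}$. Lemma 4 gives
$$\mathbb E_v\sum_\pi a_\pi(v)\,|\hat p_{\pi,j}(\tau,v)|\le\sqrt k\,\Phi_B(\tau).$$

Since $k\ge16$, Bernoulli's inequality gives $\Phi_B(\tau)^{1/2}\le(1+k\epsilon^2\tau^2/64)^{-2}$. Together with the choice of $C_2$, it also gives
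$$\Phi_B(1/h_j)^{-1/2}\ge\Big(1+\frac{C_2\theta(1+j^2)}{64}\Big)\Big(1+\frac{C_2\theta}{4k}\Big)^{k/16}\ge(1+j^2)e^\theta\ge\frac{1+j^2}\epsilon .$$
Therefore
$$\sqrt k\int_{|\tau|\ge1/h_j}\tau^2\Phi_B(\tau)\,d\tau\le\frac{\sqrt k\,\epsilon}{1+j^2}\cdot\frac C{(\epsilon\sqrt k)^3}=\frac C{(1+j^2)\epsilon^2k}.$$
Summing over $j$ completes the proof. ∎

## C Proof of Theorem 3

### C.1 Additional Notation

We keep the notation of Section B.1. For a subspace $W\subseteq\mathbb R^m$, let $G_W$ be the matrix obtained by projecting each column of $G$ onto $W$. Call a function $f\ge0$ of $G$ *spread outside $W$* if, for every $W'\supset W$ of one more dimension,
$$\mathbb E[f\mid G_{W'}]\le2^k\,\mathbb E[f\mid G_W]\quad\text{almost surely.}$$

An upload can describe only about $B_\uparrow/k$ combinations of the rows precisely. We charge $\sigma^{-2}$ for each of these, and use Fourier decay in the remaining directions.

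### C.2 Key Lemmas

**Lemma 7 (Partition).** *Let $f:\mathbb R^{m\times k}\to[0,1]$ be measurable and let $\nu\ge0$ be an integer. Then $f=f_0+\sum_{j\ge1}f_j$ with all terms nonnegative, where $\mathbb Ef_0\le2^{-k(\nu+1)}$ and each $f_j$, $j\ge1$, is spread outside a subspace of dimension at most $\nu$.*

**Lemma 8 (Many rows).** *There is an absolute constant $C_3$ such that, if $\ell=C_3m(1+\lambda)\le k/2$, every one-round $m$-row system has*
$$\mathcal J\le Cm^5\ell\,4^{B_\downarrow/k}/k+Cb/\sigma^2 .$$

### C.3 Completing the Proof of Theorem 3

By Lemma 8, Lemma 3 applies with
$$I=Cm^5(1+\lambda)\,4^{B_\downarrow/k}/k+Cb/(m\sigma^2).$$
Since $N\ge C_Kd/n$ and $\sigma\le D$, the assumed risk is smaller than the first term of the minimum in Lemma 3. Hence $I\ge c/(K\sigma^2)$.

Take $m=\lceil C'Kb\rceil$, with $C'$ so large that the second term of $I$ is at most $c/(2K\sigma^2)$. The hypotheses ensure $m\le n$ and $\ell\le k/2$. It follows that
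$$4^{B_\downarrow/k}\ge c_K\,\frac kd\cdot\frac{4^\lambda}{b^5(1+\lambda)} .$$
Take logarithms and use $k\log(d/k)\le d$. ∎

### C.4 Deferred Proofs of Key Lemmas

**Proof of Lemma 7.** Take a maximal family of disjoint measurable sets $E_j$ such that each $f_j=f\mathbf 1_{E_j}$ has positive mean and is spread outside a subspace of dimension at most $\nu$. Such a family is countable. Let $f_0$ be the remainder, and suppose $\bar f_0>2^{-k(\nu+1)}$.

Choose $W$ of largest dimension such that
$$E=\big\{\mathbb E[f_0\mid G_W]\ge2^{k\dim W}\bar f_0\big\}$$
has positive probability. The zero subspace qualifies, and $f_0\le1$ forces $\dim W\le\nu$. For $W'\supset W$ of one more dimension, maximality gives $\mathbb E[f_0\mid G_{W'}]<2^{k(\dim W+1)}\bar f_0$ almost surely. So $f_0\mathbf 1_E$ is spread outside $W$ and has positive mean. This contradicts the maximality of the family. ∎

**Proof of Lemma 8.** We may assume $\sigma\le\sqrt k$, since otherwise $\mathcal J\le m/k$. We may also assume that the $f_\pi$ are constant in $y$ on the cubes of a grid. Indeed, averaging over finer and finer dyadic cubes makes $p_\pi$ and $\nabla p_\pi$ converge, and Fatou's lemma applies.

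*Parameters.* Let $\Omega=\{y:\|y\|^2\le6mk\}$, whose volume satisfies $|\Omega|\le(C\sqrt k)^m$. Since $\sqrt k/\sigma\le2^\lambda$, a large $C_3$ ensures $|\Omega|\sigma^{-m}\le2^\ell$ and $\ell\ge m+2$.

Put $\Phi=\Phi_{B_\downarrow+k}$ and $\Lambda^2=128\,\ell\,4^{B_\downarrow/k}/k$. Bernoulli's inequality with exponent $k/(2\ell)$ gives $\Phi(\tau)\le(\Lambda/(2|\tau|))^\ell$. Hence
$$(|\tau|/\Lambda)^{m+2}\,\Phi(\tau)\le\sigma^m/|\Omega|\qquad\text{for }|\tau|\ge\Lambda.\tag{13}$$

*Step 1: splitting.* Let $\nu=\lceil B_\uparrow/k\rceil$. Apply Lemma 7 to each $f_\pi$ on each grid cube, and restrict the pieces to $y\in\Omega$. Call the remainders, and the parts with $y\notin\Omega$, *exceptional*.

By Chebyshev's inequality, $\mathbb P(Gv+\sigma\xi\notin\Omega)\le2/k+2/m$. The density of $\sigma\xi$ is at most $\sigma^{-m}$. So at $t=0$ the exceptional pieces have total probability at most
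$$4/m+|\Omega|\sigma^{-m}\,2^{B_\uparrow-k(\nu+1)}\le4/m+2^{-k/2}\le C/m .$$

Index all pieces by $j$, and let $a_j$ be the associated $a_\iota$. Since $\sum_ja_jp_j\equiv1$, its Laplacian in $t$ vanishes. Therefore
$$\mathcal J\le\mathbb E_v\sum_ja_j\sum_u\Big(\frac{(\partial_up_j)^2}{p_j}-\partial_u^2p_j\Big)\Big|_{t=0},\tag{14}$$
where $u$ runs over an orthonormal basis that may depend on $j$. For a piece that is spread outside $W_j$, choose a basis adapted to $W_j\oplus W_j^\perp$.

We have $\partial_up_j=\mathbb E[f_j\langle\xi,u\rangle]/\sigma$ and $\partial_u^2p_j=\mathbb E[f_j(\langle\xi,u\rangle^2-1)]/\sigma^2$. By Cauchy–Schwarz, each bracket in (14) is at most $p_j/\sigma^2$. The exceptional pieces and the directions in $W_j$ thus contribute at most $(C+\nu)/\sigma^2\le Cb/\sigma^2$.

Each other piece has at most $m$ remaining directions. It suffices to choose one unit vector $u_j\perp W_j$ for each such piece and to bound their total contribution by $Cm^4\Lambda^2$. To do so, apply Lemma 5 to $g_j(x)=p_j(xu_j,v)$ with $h=c/(m^2\Lambda)$.

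*Step 2: Fourier terms.* Let $\tau\in\mathbb R^m$ have a nonzero component $\tau_\perp$ in $W_j^\perp$. Fix $y$ and condition on $G_{W_j}$. Then $\langle\tau,Gv\rangle$ is a fixed function of $v$ plus $\|\tau_\perp\|\langle x,v\rangle$, where $x=G^\top\tau_\perp/\|\tau_\perp\|$ is standard Gaussian.

By spreadness, $\mathbb E[f_j\mid G_{W_j},x]$ equals $2^k\,\mathbb E[f_j\mid G_{W_j}]$ times a $[0,1]$-valued function of $x$ with mean $2^{-k}$. So (10) gives
$$\mathbb E_v\,a_j|\hat p_j(\tau,v)|\le e^{-\sigma^2\|\tau\|^2/2}\Big(\frac e{q\langle\tau,u_j\rangle^2}\Big)^{k/(2q)}2^{k/q}\,\bar a_j^{\,1-1/q}\int_\Omega\mathbb E_Gf_j\,dy .$$

The Fourier slice formula reads $\hat g_j(r)=(2\pi)^{1-m}\int_{u_j^\perp}\hat p_j(ru_j+\tau')\,d\tau'$. For each $\iota$, the integrals over $\Omega$ above sum to at most $|\Omega|$. Also $\sum_\iota\bar a_\iota^{1-1/q}\le2^{B_\downarrow/q}$. Optimizing $q$ for each $r$ gives
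$$\mathbb E_v\sum_ja_j|\hat g_j(r)|\le|\Omega|\,\sigma^{1-m}\,\Phi(r)\,e^{-\sigma^2r^2/2}.$$
By (13) and $1/h\ge\Lambda$, the Fourier terms sum to at most $C\Lambda^2$.

*Step 3: local terms.* These need an argument because $u_j$ varies with $j$. Let $\varphi$ be the density of $\sigma\xi$, and put $Z_\iota(G,y)=\mathbb E_v\,a_\iota(v)\varphi(y-Gv)$. Then
$$\mathbb E_v\sum_ja_jg_j(x)\le T(|x|),\qquad T(\rho):=\sum_\iota\mathbb E_G\int_\Omega\ \sup_{\|t\|_\infty\le\rho}Z_\iota(G,y-t)\,dy .$$

We have $\sum_\iota\|Z_\iota(G,\cdot)\|_1=1$. Lemma 4, with the roles of $x$ and $v$ exchanged, gives
$$\sum_\iota\mathbb E_G|\hat Z_\iota(G,\tau)|\le\Phi(\|\tau\|)\,e^{-\sigma^2\|\tau\|^2/2}.$$

For nonempty $A\subseteq[m]$, let $\partial_A$ differentiate once in each coordinate of $A$. Split $Z_\iota$ into its convolution with $\Lambda\kappa(\Lambda\,\cdot)$ in these coordinates and a remainder. After applying $\partial_A$, summing over $\iota$ and averaging over $G$, the first part has $L^1$-norm at most $(C\Lambda)^{|A|}$. The remainder has Fourier support in $\|\tau\|\ge\Lambda$, so by (13) the corresponding sum of sup-norms is at most $\Lambda^{|A|}/|\Omega|$. Hence, for every $t$ and every $A$, including the empty set,
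$$\sum_\iota\mathbb E_G\int_\Omega|\partial_AZ_\iota(G,y-t)|\,dy\le(C\Lambda)^{|A|}.$$

On a cube of side $2\rho$, every smooth $F$ satisfies $\sup|F|\le\sum_A(2\rho)^{|A|}\operatorname{avg}|\partial_AF|$. This follows by applying the one-dimensional case to each coordinate. Therefore
$$T(\rho)\le(1+C\rho\Lambda)^m\le\exp\big(m\sqrt{C\rho\Lambda}\big).$$
If the constant in $h=c/(m^2\Lambda)$ is small enough, then $T(h|x|)\le e^{c_0\sqrt{|x|}/2}$, whose integral against $\omega$ is bounded. The local terms thus sum to at most $Ch^{-2}\le Cm^4\Lambda^2$.

Together with Step 2, this is the bound required in Step 1. We conclude that $\mathcal J\le Cm^5\Lambda^2+Cb/\sigma^2$, as claimed. ∎
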